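# When is the gamma approximation always better than the Gaussian? A sharp shape threshold for sums of gamma variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two approximations to a finite sum of independent gamma variables with unequal rates: the gamma distribution and the Gaussian, each matched on the mean and variance. Mountain and Sherlock, studying recruitment to multi-centre trials, showed that the gamma is always more accurate for the higher integer moments. We ask whether it is also always more accurate for probabilities. Call the total shape attached to the smallest rate the *leading shape*. We prove that if the leading shape is at least one, then the gamma approximation is strictly better in Kolmogorov distance, in the worst coverage error of an interval, and in total variation. The result is not asymptotic, and there is no condition on the other parameters. For the Kolmogorov distance the threshold cannot be lowered: the Gaussian is strictly better for some sums with leading shape arbitrarily close to one, and for some positive quadratic forms in Gaussian variables. In the Poisson-gamma recruitment model, the condition holds whenever the fitted shape is at least one or a most recently opened centre has recruited a patient.

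**Keywords:** Clinical trial recruitment; Gamma convolution; Kolmogorov distance; Log-concavity; Satterthwaite approximation; Total variation.

## 1 Introduction

In the recruitment model of Anisimov and Fedorov (2007), each centre in a trial recruits at its own gamma-distributed rate, and forecasts depend on the sum of these rates. When centres have been open for different lengths of time, the posterior distribution of the sum is awkward to use. It is commonly replaced by a gamma distribution with the same mean and variance (Anisimov, 2011; Anisimov and Henderson, 2026). For weighted sums of chi-squared variables this is the approximation of Welch (1938) and Satterthwaite (1946).

The same two moments also determine a Gaussian approximation. To justify preferring the gamma, Mountain and Sherlock (2019, Theorem 2 and Corollary 1) prove that each of its higher cumulants and integer moments lies between the Gaussian value and the true value. Their comparison holds for every choice of parameters. A forecaster, however, reports probabilities, and an ordering of moment errors does not imply an ordering of probability errors.

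Existing theory bounds the error of each approximation separately. Hall (1983) and Zhang (2005) show that chi-squared approximations which also match the third cumulant have smaller asymptotic errors, or error bounds, than the Gaussian. For the two-moment approximation, Liu and Xia (2022) and Bailly et al. (2026) obtain explicit upper bounds by Stein's method. Numerical comparisons of approximations include Bodenham and Adams (2016), and Castro and Cuesta (2026), who find that a gamma approximation outperforms the Gaussian in Kullback-Leibler divergence for sums of exponential variables. We have not found an earlier result that orders the two errors in probability over a general class of sums.

The closest work in method concerns the crossings of the distribution functions of two weighted sums of gamma variables (Diaconis and Perlman, 1990). Yu (2017) showed that the unique crossing conjectured there holds for shapes of at least one and can fail for smaller shapes. The same threshold appears here, for a different question.

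We show that the gamma approximation is strictly better than the Gaussian, in three standard distances, whenever the summands with the smallest rate have a total shape of at least one. Under this condition, each error in fact increases steadily along a natural path from the gamma approximation to the Gaussian. We also show that, for the Kolmogorov distance, no smaller threshold would do.

Section 2 sets up the problem. Section 3.1 gives the comparison theorem, and Section 3.2 shows that its condition is sharp. Section 4 applies the theorem to recruitment and to quadratic forms, and Section 5 is a discussion. The two theorems are proved in the appendices.

### 1.1 Notations

We write $\mathsf{Gam}(\alpha,\beta)$ for the gamma distribution with shape $\alpha$ and rate $\beta$, and $\Gamma_a$ for a $\mathsf{Gam}(a,1)$ variable. The standard Gaussian distribution function is $\Phi$, and the digamma function is $\psi$. Table 1 defines the distances.

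**Table 1.** Distances between the distributions of $U$ and $V$. Each is the supremum of $\lvert\mathbb P(U\in E)-\mathbb P(V\in E)\rvert$ over a class of sets $E$.

| Symbol | Sets $E$ | Name |
|---|---|---|
| $d_K$ | half-lines | Kolmogorov distance |
| $d_I$ | intervals | worst coverage error of an interval |
| $d_{TV}$ | Borel sets | total variation distance |

## 2 Model and approximation set up

### 2.1 The sum and its density

Let $S=\sum_{i=1}^nX_i$, with $X_i\sim\mathsf{Gam}(\alpha_i,\beta_i)$ independent. Summands with the same rate can be merged, and if only one rate remains then the gamma approximation is exact. We therefore assume throughout that
$$n\ge2\qquad\text{and}\qquad \beta_1<\dots<\beta_n,$$
and we call $\alpha_1$ the *leading shape*. Let $\mu=\mathbb E[S]$, $\sigma^2=\mathsf{Var}[S]$ and $A=\sum_i\alpha_i$.

We use two standard facts about the density, $f_S$. Writing the convolution as an integral over a simplex gives
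$$f_S(x)\propto x^{A-1}\,\mathbb E[e^{-xB}],\qquad x>0, \tag{1}$$
where $B$ is the average of $\beta_1,\dots,\beta_n$ under $\mathsf{Dirichlet}(\alpha_1,\dots,\alpha_n)$ weights. Differentiating the Laplace transform $\prod_i(1+s/\beta_i)^{-\alpha_i}$ gives
$$xf_S(x)=\sum_{i=1}^n\alpha_i\int_0^xf_S(u)e^{-\beta_i(x-u)}\,du. \tag{2}$$

### 2.2 The two approximations

Put $a_0=\mu^2/\sigma^2$. The approximations are
$$G\sim\mathsf{Gam}(a_0,\mu/\sigma^2)\qquad\text{and}\qquad Z\sim\mathsf N(\mu,\sigma^2).$$
From $\sigma^2<\mu/\beta_1$ and the Cauchy-Schwarz inequality,
$$\alpha_1<a_0<A. \tag{3}$$
We join $G$ to $Z$ by the shifted gamma variables
$$G_a=\mu+\sigma\,\frac{\Gamma_a-a}{\sqrt a},\qquad a\ge a_0.$$
Each has mean $\mu$ and variance $\sigma^2$, and $G_{a_0}$ has the distribution of $G$. By Stirling's formula and Scheffé's lemma, $d_{TV}(G_a,Z)\to0$ as $a\to\infty$.

## 3 Comparison of the errors

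### 3.1 Leading shape at least one

For a single gamma density $f$, the function $xf'(x)/f(x)$ is affine. We first show that for a sum with $\alpha_1\ge1$ it is strictly convex. We also need log-concavity, which is classical when every shape is at least one and for which we claim no novelty. The idea of using (2) at the first point where a shape property fails is in the spirit of Yamazato (1978).

**Lemma 1.** Suppose that $\alpha_1\ge1$, and let $\ell=f_S'/f_S$. Then, for all $x>0$,
$$\ell'(x)<0\qquad\text{and}\qquad\{x\ell(x)\}''>0 .$$
Consequently $\ell''(x)>0$.

*Proof.* The function $e^{\beta_1x}f_S(x)$ is proportional to $\int_0^x(x-u)^{\alpha_1-1}\tilde f(u)\,du$, where $\tilde f$ is the density of a sum of independent $\mathsf{Gam}(\alpha_i,\beta_i-\beta_1)$ variables, $i\ge2$. Since $\alpha_1\ge1$, its derivative is positive, so $\ell>-\beta_1$.

By (1), as $x\downarrow0$ we have $x^2\ell'(x)\to1-A<0$ and $\{x\ell(x)\}''\to2\,\mathsf{Var}[B]>0$. Both inequalities therefore hold near zero. We take them in turn, in each case supposing that $x$ is the first point of failure.

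Let $k(y)=k_0y^be^{-\gamma y}$ with $b=-x^2\ell'(x)$. Choose $k_0$ and $\gamma$ so that $\rho=f_S/k$ satisfies $\rho(x)=1$ and $\rho'(x)=0$. The choice of $b$ then gives $\rho''(x)=0$. Define
$$\theta_i(y)=\beta_i-\gamma+\frac by,\qquad v_i(y)=\frac1{k(y)}\int_0^yf_S(u)e^{-\beta_i(y-u)}\,du,$$
and define $\bar v_i$ like $v_i$ but with $k$ in place of $f_S$. Then $\theta_i(x)=\beta_i+\ell(x)>0$, and (2) becomes
$$y\rho(y)=\sum_i\alpha_iv_i(y). \tag{4}$$
The difference $\delta_i=v_i-\bar v_i$ satisfies $\delta_i'=\rho-1-\theta_i\delta_i$. Hence, at the point $x$,
$$\delta_i''=(\theta_i^2-\theta_i')\delta_i,\qquad \delta_i'''=(-\theta_i^3+3\theta_i\theta_i'-\theta_i'')\delta_i. \tag{5}$$

Suppose that $x$ is the first zero of $\ell'$. Then $b=0$ and $\log\rho$ is strictly concave on $(0,x)$, so $\rho<1$ there and $\delta_i(x)<0$. By (5), $\delta_i''(x)<0$. Also $\bar v_i''(x)=-\theta_ie^{-\theta_ix}<0$. The right side of (4) thus has a negative second derivative at $x$, while that of the left side is zero. This contradiction shows that $\ell'<0$ everywhere.

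Now suppose that $x$ is the first zero of $\{y\ell(y)\}''$. This time $b>0$. The function $y(\log\rho)'(y)=y\ell(y)-b+\gamma y$ is strictly convex on $(0,x)$, and it vanishes at $x$ together with its first two derivatives. It follows that $\rho'''(x)=0$ and that $\rho$ increases on $(0,x)$, so again $\delta_i(x)<0$. Since $\theta_i>0$, $\theta_i'<0$ and $\theta_i''>0$ at $x$, (5) gives $\delta_i'''(x)>0$.

With $\tau=\beta_i-\gamma$, we have $\bar v_i(y)=y\int_0^1(1-u)^be^{-\tau yu}du$. Differentiating and integrating by parts,
$$\bar v_i'(y)=b\int_0^1u(1-u)^{b-1}e^{-\tau yu}\,du,$$
so $\bar v_i'''\ge0$. The right side of (4) has a positive third derivative at $x$, while that of the left side is zero, another contradiction.

Finally, $x\ell''=(x\ell)''-2\ell'>0$. ∎

Our main result is the following.

**Theorem 1.** Suppose that $n\ge2$ and $\alpha_1\ge1$, and let $d$ be any of $d_K$, $d_I$ and $d_{TV}$. Then $d(S,G_a)$ is strictly increasing in $a\in[a_0,\infty)$. In particular,
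$$d(S,G)<d(S,Z).$$

The proof is in Appendix A. In outline, the difference between the distribution functions of $S$ and $G_a$ has a trough, a peak and a second trough, and their sizes determine all three distances. Increasing $a$ lowers the distribution function of $G_a$ on a central interval and raises it elsewhere on its support. The main work is to show that, for every $S$ with $\alpha_1\ge1$, the peak lies inside this interval and both troughs lie outside it. All three must then grow.

The inequality cannot be improved by a constant factor. Adding to $S$ a gamma variable with a large mean and a very small variance increases $a_0$ while hardly changing $S-\mu$, and so brings $d(S,G)/d(S,Z)$ arbitrarily close to one.

### 3.2 Leading shape below one

**Theorem 2.**

1. There is an $\alpha_*<1$ such that, for every $\alpha\in(\alpha_*,1)$, some sum $S$ of two independent gamma variables, with leading shape $\alpha$ and other shape greater than one, satisfies $d_K(S,G)>d_K(S,Z)$.
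2. Let $S=\chi_1^2+\chi_k^2/k$, with independent terms. As $k\to\infty$,
$$d_K(S,Z)\to\Phi(-1/\sqrt2)\approx0.240,\qquad\text{whereas}\qquad\liminf d_K(S,G)\ge1-2/e\approx0.264 .$$

The proof is in Appendix B, but the position of the threshold has a simple explanation. When the other summands are nearly constant, $S$ behaves like a shifted gamma variable whose support begins $\sqrt{\alpha_1}$ standard deviations below the mean. For $\alpha_1$ just below one, this is where the Gaussian makes its largest error, and the error is an overestimate. A little positive skewness raises a Gaussian distribution function at the points within one standard deviation of the mean. It therefore enlarges that error when $\sqrt{\alpha_1}<1$.

In both parts of Theorem 2, the gamma approximation is still the more accurate for every integer moment above the second.

## 4 Applications

### 4.1 Clinical trial recruitment

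Suppose that centre $c$ has recruited $n_c$ patients in time $t_c$, and that the fitted distribution of centre rates is $\mathsf{Gam}(\widehat\alpha,\widehat\beta)$. The posterior rates are independent, with $\lambda_c\sim\mathsf{Gam}(\widehat\alpha+n_c,\widehat\beta+t_c)$. The smallest rate parameter belongs to the set $\mathcal C$ of centres with the smallest $t_c$, so Theorem 1 gives the following.

**Corollary 1.** Suppose that the $t_c$ are not all equal and that
$$\sum_{c\in\mathcal C}(\widehat\alpha+n_c)\ge1 .$$
Then the moment-matched gamma approximation to $\lambda_\bullet=\sum_c\lambda_c$ is strictly more accurate than the moment-matched Gaussian in each of $d_K$, $d_I$ and $d_{TV}$.

The condition holds if $\widehat\alpha\ge1$, if any centre in $\mathcal C$ has recruited a patient, or if $\mathcal C$ contains at least $1/\widehat\alpha$ centres. When $\widehat\alpha\ge1$, Theorem 1 also covers positively weighted sums of the $\lambda_c$, which arise when centres will be open for different future periods.

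### 4.2 Quadratic forms

A chi-squared variable with $m$ degrees of freedom has shape $m/2$.

**Corollary 2.** Let $S=\sum_jw_j\chi^2_{m_j}$ be a finite sum of independent terms, with positive weights that are not all equal. If the largest weight carries at least two degrees of freedom in total, then Satterthwaite's approximation is strictly more accurate than the Gaussian in each of $d_K$, $d_I$ and $d_{TV}$.

The condition on the degrees of freedom is automatic for positive Hermitian forms in centred circular complex Gaussian variables. By Theorem 2, it cannot be dropped for real quadratic forms.

## 5 Discussion

The ordering of moment errors found by Mountain and Sherlock (2019) extends to probabilities when $\alpha_1\ge1$, but not in general. Under the same condition, our proof also orders the Kullback-Leibler divergences. Equation (7) below, applied with $a=a_0$ to $\log(f_G/f_Z)$, whose third derivative is positive, gives
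$$\mathrm{KL}(S\,\|\,Z)\ge\mathrm{KL}(S\,\|\,G)+\mathrm{KL}(G\,\|\,Z).$$

Theorem 1 compares worst-case errors, so the Gaussian may still be more accurate for a particular event. Corollary 1 concerns the total rate under the fitted model. It does not address uncertainty in $(\widehat\alpha,\widehat\beta)$, and it does not compare negative binomial and Gaussian approximations to the future count.

We have shown that the threshold is sharp only for $d_K$, and it may be lower for $d_I$ and $d_{TV}$. It would be particularly useful to know whether the comparison in total variation holds for all positive real quadratic forms.

# Appendices

Appendix A proves Theorem 1 and Appendix B proves Theorem 2. The interpolation and sign-counting devices are standard in the theory of Chebyshev systems (Karlin and Studden, 1966). In particular, a non-zero function that is orthogonal to all polynomials of degree at most $m$ changes sign at least $m+1$ times. We also use the bounds
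$$\frac1{2a}<\log a-\psi(a)<\frac1{2a}+\frac1{12a^2},\qquad a>0, \tag{6}$$
which follow from Binet's formula (Abramowitz and Stegun, 1964, 6.3.21).

## A Proof of Theorem 1

### A.1 Standardisation

Fix $a\ge a_0$, so that $a>1$ by (3). The affine map that sends $G_a$ to $\Gamma_a$ sends $S$ to
$$X=a+\sqrt a\,\frac{S-\mu}\sigma=\xi+\frac{\sqrt a}{\sigma}S,\qquad\xi=a-\sqrt{aa_0}\ge0 .$$
Both $X$ and $\Gamma_a$ have mean $a$ and variance $a$. Let $f$ and $g$ be their densities.

By Lemma 1, $f$ is log-concave, and both $(x-\xi)f'/f$ and $f'/f$ are strictly convex on $(\xi,\infty)$. Hence so is $xf'/f$. On $(\xi,\infty)$ define
$$L=\log(f/g),\qquad\eta(x)=xL'(x)=\frac{xf'(x)}{f(x)}-(a-1)+x .$$
Since $\eta$ is strictly convex, $L$ has at most three zeros, counted with multiplicity.

By (1) and (3), $f(\xi)=0$ and $L(x)\to-\infty$ as $x\downarrow\xi$. Also, $f-g$ is orthogonal to all quadratics, so it changes sign at least three times. Thus $L$ has exactly three zeros $y_1<y_2<y_3$, all simple, and the signs of $f-g$ on $(0,\infty)$ are $-,+,-,+$.

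Let $R(x)=\frac12\int_0^x(x-y)^2\{g(y)-f(y)\}\,dy$. Because the moments match, $R$, $R'$ and $R''$ vanish at both $0$ and $\infty$. The signs of $R'''=g-f$ then force $R''$ to have signs $+,-,+$ and $R'$ to have signs $+,-$, so $R>0$. Three integrations by parts give
$$\Delta h:=\mathbb E[h(X)]-\mathbb E[h(\Gamma_a)]=\int_0^\infty h'''(x)R(x)\,dx \tag{7}$$
whenever $h$ is a linear combination of polynomials, $\log x$ and $x\log x$. The boundary terms vanish because, for $m=0,1,2$, $R^{(m)}(x)$ is $\mathcal O(x^{a+2-m})$ at zero and decays exponentially at infinity.

Call a twice continuously differentiable function $\varphi$ on $(0,\infty)$ *balanced* if $\varphi''>0$ and
$$\mathbb E[\varphi(\Gamma_a)]=\mathbb E[\Gamma_a\varphi(\Gamma_a)]=0 .$$
The second equation is equivalent to $\mathbb E[\varphi(\Gamma_{a+1})]=0$. A balanced function has exactly two zeros. By Jensen's inequality it is negative at $a$ and at $a+1$, so one zero is below $a$ and the other is above $a+1$.

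Using $\mathbb E[\log\Gamma_a]=\psi(a)$ and $\psi(a+1)=\psi(a)+1/a$, the following are seen to be balanced:
$$\begin{aligned}\varphi_0(x)&=x/a-1-\log x+\psi(a),\\ \varphi_1(x)&=x\log x-\{1+\psi(a+1)\}x+a,\\ \varphi_2(x)&=(x-a-1)^2-(a+1).\end{aligned}$$
Let $p_1<p_2$ be the zeros of $\varphi_0$, let $q$ be the smaller zero of $\varphi_1$, and let $\nu=a+1+\sqrt{a+1}$ be the larger zero of $\varphi_2$. Let $\varphi_0^*$ be $\varphi_0$ with $a+1$ in place of $a$, and let $p^*$ be its larger zero. With $t=(a+1)^{-1/2}$, (6) gives $\varphi_0^*(\nu)<t-\log(1+t)-t^2/2<0$. Hence
$$\nu<p^*. \tag{8}$$

### A.2 Points at which $f>g$

**Lemma 2.** Let $j\in\{1,2\}$ and $\varepsilon\in[0,1]$, and put
$$\omega(x)=1-\varepsilon+\frac{\varepsilon x}a,\qquad\Lambda_j(x)=\frac x{a+j-1}-\log x .$$
If $0<x_0<a+\varepsilon$ and $\Lambda_j(x_0)=\mathbb E[\omega(X)\Lambda_j(X)]$, then $f(x_0)>g(x_0)$.

*Proof.* The function $\omega f$ is a probability density with mean $a+\varepsilon$. Let $\Omega$ be its distribution function, and define
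$$\kappa=\frac{a+\varepsilon-x_0}{\mathbb E[X^j]}>0,\qquad K(x)=\frac{\Omega(x)-1_{\{x>x_0\}}}{x}+\kappa x^{j-1}f(x).$$
For $h(x)=x$ and for $h=\Lambda_j$, Fubini's theorem gives
$$\int xh'(x)K(x)\,dx=h(x_0)-\mathbb E[\omega(X)h(X)]+\kappa\,\mathbb E[X^jh'(X)]. \tag{9}$$
For $h(x)=x$ the right side is zero by the choice of $\kappa$. For $h=\Lambda_j$ it is zero by the hypothesis, since $\mathbb E[X^j]=(a+j-1)\mathbb E[X^{j-1}]$. Therefore
$$\int K(x)\,dx=\int xK(x)\,dx=0, \tag{10}$$
and $K$ changes sign at least twice.

For $x>\max(x_0,\xi)$,
$$\frac{K(x)}{f(x)}=\kappa x^{j-1}-\int_0^\infty\frac{\omega(x+y)}{x}\,\frac{f(x+y)}{f(x)}\,dy .$$
The first factor in the integrand is strictly decreasing in $x$, and the second is non-increasing by log-concavity. So $K/f$ is strictly increasing on this range.

If $x_0\le\xi$, then $K\le0$ on $(0,\xi)$ and $K$ changes sign at most once, which is impossible. Hence $x_0>\xi$. It follows that, for some $x_1>x_0$, $K$ is zero on $(0,\xi)$, positive on $(\xi,x_0)$, negative on $(x_0,x_1)$ and positive on $(x_1,\infty)$. Subtract from the convex function $\eta$ the affine function that agrees with it at $x_0$ and $x_1$. The difference has the same signs as $K$ on $(\xi,\infty)$, so (10) gives $\int\eta K\ge0$.

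Equation (9) also holds for $h=L$. Indeed, by (1), $L'$ is $\mathcal O\{(x-\xi)^{-1}\}$ at $\xi$ and bounded at infinity, while $f$ is $\mathcal O\{(x-\xi)^{A-1}\}$ with $A>1$. Integration by parts gives
$$\mathbb E[\eta(X)]=-1-(a-1)+a=0,\qquad\mathbb E[X\eta(X)]=-2a-a(a-1)+a(a+1)=0,$$
so the last term of (9) vanishes. Using $f\log(f/g)\ge f-g$, which is strict wherever $f\ne g$,
$$L(x_0)=\int\eta K+\int\omega f\log(f/g)>\int\omega(f-g)=0 .\qquad∎$$

**Lemma 3.** We have $f(p_1)>g(p_1)$, and $f(x_0)>g(x_0)$ for some $x_0\in(q,a+1)$.

*Proof.* For the first claim take $j=1$. The functions $\Lambda_1$ and $\varphi_0$ differ by a constant, and $p_1<a$. By Lemma 2 it therefore suffices to find $\varepsilon\in[0,1]$ with $\mathbb E[\omega(X)\varphi_0(X)]=0$. Now $\varphi_0'''<0<(x\varphi_0)'''$, so (7) gives $\mathbb E[\varphi_0(X)]<0<\mathbb E[X\varphi_0(X)]$. Such an $\varepsilon$ therefore exists.

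For the second claim take $j=2$ and $\varepsilon=3/8$. On $(0,a+1)$, $\Lambda_2$ decreases from $+\infty$, and Jensen's inequality gives $\mathbb E[\omega(X)\Lambda_2(X)]>\Lambda_2(a+\varepsilon)$. So there is an $x_0<a+\varepsilon$ to which Lemma 2 applies. To obtain $x_0>q$, we prove
$$\mathbb E[\omega(X)\Lambda_2(X)]\le\mathbb E[\omega(\Gamma_a)\Lambda_2(\Gamma_a)]<\Lambda_2(q). \tag{11}$$

*The first inequality in (11).* Let $w_i=\sqrt a/(\sigma\beta_i)$ and $\pi_i=\alpha_iw_i$ for $1\le i\le n$, and let $w_0=0$ and $\pi_0=\xi$. The mean and variance of $X$ give $\sum\pi_i=\sum\pi_iw_i=a$. Hence the third and fourth cumulants of $X$ exceed those of $\Gamma_a$ by
$$c_3=2\sum\pi_i(w_i^2-1)=2\sum\pi_i(w_i-1)^2,\qquad c_4=6\sum\pi_i(w_i^3-1)=6\sum\pi_i(w_i-1)^2(w_i+2).$$
Since $w_i^2\le\alpha_1w_1^2\le a$, (7) yields
$$\frac{\int xR}{\int R}=\frac{\Delta x^4}{4\,\Delta x^3}=a+\frac{c_4}{4c_3}\le a+\frac34(\sqrt a+2)\le\frac{13a}4 .$$
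Put $x_*=10a/3$, which exceeds $13a/4$. Then $(\omega\Lambda_2)'''=3(x-x_*)/(8ax^3)$ and $(x-x_*)x^{-3}\le(x-x_*)x_*^{-3}$. So
$$\Delta(\omega\Lambda_2)\le\frac{3}{8ax_*^3}\int(x-x_*)R(x)\,dx<0 .$$

*The second inequality in (11).* Write $q=a/(1+t)$, with $t>0$. The equation $\varphi_1(q)=0$ and (6) give
$$t-\log(1+t)=\psi(a+1)-\log a>\frac1{2a}-\frac1{12a^2}. \tag{12}$$
Direct calculation gives
$$\Lambda_2(q)=\frac q{a+1}+t-\psi(a)-\frac1a,\qquad\mathbb E[\omega(\Gamma_a)\Lambda_2(\Gamma_a)]=\frac a{a+1}-\psi(a)-\frac{3}{8a(a+1)}.$$
Multiplying the difference by $a+1$, and writing $P=at^2/(1+t)$, we must show that
$$t+P>1+\frac5{8a}. \tag{13}$$

Comparing derivatives shows that $t-\log(1+t)\le t^2(3+t)/\{6(1+t)\}$. So (12) gives $P(1+t/3)>1-1/(6a)$. Whether or not $P<1$, this implies $P>1-1/(6a)-t/3$.

Next, $s-\log(1+s)$ is convex and increasing for $s\ge0$, and it vanishes at zero. Its value at $s=6/(5a)$ is therefore at most $(1.2-\log2.2)/a$. As $\log2.2>0.788$, this is less than $5/(12a)$, which is at most the right side of (12). Hence $t>6/(5a)$, and
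$$t+P>1+\frac{2t}3-\frac1{6a}>1+\frac{19}{30a},$$
which gives (13). ∎

### A.3 Points at which $f<g$

**Lemma 4.** We have $f(p_2)<g(p_2)$ and $f(p^*)<g(p^*)$.

*Proof.* Let $g_b$ be the gamma density with shape $b$ and mean $a$. Put $L_b=\log(f/g_b)$ and
$$\eta_b(x)=xL_b'(x)=1+\frac{xf'(x)}{f(x)}+b\Big(\frac xa-1\Big).$$
This function is strictly convex and $\mathbb E[\eta_b(X)]=0$. By Jensen's inequality $\eta_b(a)<0$, that is, $f'(a)/f(a)<-1/a$. Log-concavity and $p_2>a$ then give $1+p_2f'(p_2)/f(p_2)<0$. We can therefore choose $b>0$ with $\eta_b(p_2)=0$.

For this $b$, convexity and $\eta_b(a)<0$ show that $L_b$ increases after $p_2$. Before $p_2$ it either decreases, or increases and then decreases. If $L_b(p_2)\ge0$, then $f-g_b$ would change sign at most once, which is impossible for distinct densities with equal means. Thus $f(p_2)<g_b(p_2)$.

The function $b\mapsto\log g_b(x)$ is concave, since its second derivative is $1/b-\psi'(b)<0$. Its derivative at $b=a$ is $-\varphi_0(x)$. At $x=p_2$ it is therefore maximised by $b=a$, and so $f(p_2)<g(p_2)$.

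Now consider the density $f^*(x)=xf(x)/a$. It has mean $a+1$, it is log-concave and vanishes at $\xi$, and $xf^{*\prime}/f^*$ is strictly convex. These are the only properties used above, so the argument applies to $f^*$ with $a+1$ in place of $a$. The density of $\Gamma_{a+1}$ is $xg(x)/a$, which gives $f(p^*)<g(p^*)$. ∎

We combine Lemmas 3 and 4 with the signs $-,+,-,+$ of $f-g$. First, $p^*<y_3$. The points $p_1$ and $x_0$ lie below $p^*$, so they belong to $(y_1,y_2)$. The points $p_2$ and $p^*$ lie above $p_1$, so they belong to $(y_2,y_3)$. With (8),
$$y_1<p_1,\qquad q<y_2<p_2,\qquad\nu<y_3. \tag{14}$$

### A.4 The effect of changing the shape

**Lemma 5.** Let $\varphi$ and $\chi$ be balanced, with $\chi''/\varphi''$ strictly increasing. Then each zero of $\chi$ exceeds the corresponding zero of $\varphi$.

*Proof.* Let $s$ be a zero of $\varphi$, and put $s'=a-a/(s-a)$. Since $s<a$ or $s>a+1$, we have $s'>0$ and $s'\ne s$. Define
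$$l(x)=1+\frac{(s-a)(x-a)}a=\frac{(s-a)(x-s')}a .$$
Then $\mathbb E[l(\Gamma_a)h(\Gamma_a)]=h(s)$ for every $h$ in the span of $1$, $x$ and $\varphi$.

Choose such an $h$ so that $\chi-h$ has a double zero at $s$ and a zero at $s'$. This is possible because $\varphi$ is strictly convex. For some constant $k$, $(\chi-h)''=\varphi''(\chi''/\varphi''-k)$. By Rolle's theorem this vanishes somewhere, and so it changes sign exactly once, from negative to positive. Consequently $\chi-h$ has no further zeros and has the sign of $(x-s)^2(x-s')$.

Since $\chi$ is balanced,
$$\chi(s)=h(s)=-\mathbb E[l(\Gamma_a)(\chi-h)(\Gamma_a)],$$
which has the sign of $a-s$. So $\chi$ is positive at the smaller zero of $\varphi$ and negative at the larger. As $\chi$ is convex and $\chi(a)<0$, the result follows. ∎

**Lemma 6.** For fixed $z$ with $x=a+z\sqrt a>0$, define $W$ by
$$\frac\partial{\partial a}\,\mathbb P(\Gamma_a\le a+z\sqrt a)=-g(x)W(x).$$
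There are points $e_1<e_2$ such that $W>0$ on $(e_1,e_2)$ and $W<0$ outside $[e_1,e_2]$. They satisfy
$$p_1<e_1<q\qquad\text{and}\qquad p_2<e_2<\nu. \tag{15}$$

*Proof.* By the chain rule, $W(x)=T(x)-(x+a)/(2a)$, where $g(x)T(x)=-\partial_a\mathbb P(\Gamma_a\le x)$ with $x$ held fixed. The Laplace transform of $gT$ is
$$(1+s)^{-a}\,\frac{\log(1+s)}s=1-\Big(a+\frac12\Big)s+\mathcal O(s^2).$$
Hence $\mathbb E[W(\Gamma_a)]=\mathbb E[\Gamma_aW(\Gamma_a)]=0$.

The transform also shows that $gT$ is the convolution of $g$ with $E_1(x)=\int_x^\infty u^{-1}e^{-u}du$. Therefore
$$T(x)=x\int_0^1r^{a-1}e^{(1-r)x}E_1\{(1-r)x\}\,dr=\int_0^1r^{a-1}\int_0^\infty\frac{1-e^{-sx}}{(s+1-r)^2}\,ds\,dr .$$
Differentiating twice gives $-W''(x)=\int_0^\infty e^{-sx}m(s)\,ds$, where
$$m(s)=\int_0^1r^{a-1}\Big(\frac s{s+1-r}\Big)^2dr=s\int_0^{1/s}\frac{(1-su)^{a-1}}{(1+u)^2}\,du .$$
Thus $-W$ is balanced, which gives the stated signs.

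The first expression shows that $m$ is strictly increasing. The second shows that $m(s)/s$ is strictly decreasing, because $a\ge1$. Since
$$-xW''(x)=\int_0^\infty e^{-v}m(v/x)\,dv,$$
the functions $-W''$ and $-xW''$ are strictly decreasing, while $-x^2W''$ is strictly increasing.

Finally, $\varphi_0''=x^{-2}$, $\varphi_1''=x^{-1}$ and $\varphi_2''=2$. Lemma 5, applied with $(\varphi,\chi)$ equal to $(\varphi_0,-W)$, $(-W,\varphi_1)$ and $(-W,\varphi_2)$, gives (15). ∎

### A.5 Completion of the proof

For every $a\ge a_0$, (14) and (15) give the interlacing
$$y_1<e_1<y_2<e_2<y_3. \tag{16}$$
Let
$$H(a,z)=\mathbb P(S\le\mu+\sigma z)-\mathbb P(G_a\le\mu+\sigma z).$$
By Section A.1, $H(a,\cdot)$ vanishes at $\pm\infty$ and has signs $-,+,-$. It has exactly three turning points, at $z_i(a)=(y_i-a)/\sqrt a$. Put $D_i(a)=(-1)^iH\{a,z_i(a)\}>0$. Then
$$\begin{aligned}d_K(S,G_a)&=\max(D_1,D_2,D_3),\\ d_I(S,G_a)&=D_2+\max(D_1,D_3),\\ d_{TV}(S,G_a)&=D_1+D_2+D_3 .\end{aligned}$$

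The $y_i$ are simple zeros of $L$, so each $z_i$ is continuously differentiable on $[a_0,\infty)$ by the implicit function theorem. Since $\partial_zH=0$ at $z_i$, Lemma 6 and (16) give
$$D_i'(a)=(-1)^ig(y_i)W(y_i)>0,\qquad i=1,2,3 .$$
All three distances are therefore strictly increasing in $a$. Each equals $d(S,G)$ at $a=a_0$ and tends to $d(S,Z)$ as $a\to\infty$. ∎

## B Proof of Theorem 2

Both parts use the following observation. Let $Y$ be a gamma variable, let $c>0$, and let $S_k=Y+c\,\Gamma_k/k$, with independent terms. For large $k$, the leading shape of $S_k$ is the shape of $Y$. As $k\to\infty$, $S_k$ converges in distribution to $Y+c$, and its mean and variance converge too. All the limiting distribution functions are continuous, so the convergence is uniform. The Kolmogorov errors of both approximations to $S_k$ therefore converge to those of the corresponding approximations to $Y+c$.

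### B.1 Proof of Part 1

Let $F_\alpha$ be the distribution function of $(\Gamma_\alpha-\alpha)/\sqrt\alpha$, and put $s=\sqrt\alpha$.

On $(-1,\infty)$, the turning points of $F_1-\Phi$ solve $e^{-z-1}=\Phi'(z)$, so they are $z=1\mp\sqrt{3-\log2\pi}$. The values there are $0.133$ and $-0.027$, to three decimal places. Also $F_1(-1/2)>\Phi(-1/2)$. Hence $F_1-\Phi<0.14$ everywhere, and $F_1-\Phi>-0.03$ on $[-1/2,\infty)$.

As $\alpha\uparrow1$, $F_\alpha\to F_1$ uniformly. The density $F_\alpha'$ decreases on $(-s,\infty)$, and $F_\alpha'(-1/2)\to e^{-1/2}>\Phi'(0)$. So, for all $\alpha<1$ close enough to one, $F_\alpha-\Phi$ is below $0.15$ everywhere, above $-0.04$ on $[-1/2,\infty)$, and increasing on $[-s,-1/2]$. On $(-\infty,-s]$ it equals $-\Phi$, and $\Phi(-s)>\Phi(-1)>0.158$. Therefore
$$\sup_z|F_\alpha(z)-\Phi(z)|=\Phi(-s).$$

Fix such an $\alpha$. The Edgeworth expansion for sums of exponential variables (Feller, 1971, Section XVI.4) states that, as $a\to\infty$ through the integers,
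$$\mathbb P(\Gamma_a\le a-s\sqrt a)=\Phi(-s)+\frac{(1-s^2)\Phi'(s)}{3\sqrt a}+o(a^{-1/2}).$$
Since $s<1$, we may fix $a>1$ for which the left side exceeds $\Phi(-s)$.

Take $Y=\Gamma_\alpha$ and $c=\sqrt{a\alpha}-\alpha$. The gamma approximation to $Y+c$ has shape $a$. It gives probability $\mathbb P(\Gamma_a\le a-s\sqrt a)>\Phi(-s)$ to $(-\infty,c]$, whose true probability is zero. The Gaussian approximation has Kolmogorov error exactly $\Phi(-s)$. So $S=S_k$ has the required properties for all large $k$. ∎

### B.2 Proof of Part 2

Here the limit of $S$ is $\chi_1^2+1$, whose approximations are $\mathsf{Gam}(2,1)$ and $\mathsf N(2,2)$. The gamma approximation gives probability $1-2/e$ to $(-\infty,1]$, whose true probability is zero.

The error of the Gaussian approximation at $x+1$ is
$$\mathbb P(\chi_1^2\le x)-\Phi\{(x-1)/\sqrt2\}.$$
On $x\le0$ its largest absolute value is $\Phi(-1/\sqrt2)$. On $x>0$ its derivative has the sign of the strictly convex function
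$$\frac{(x-1)^2}4-\frac x2-\frac12\log\frac x2 ,$$
whose two zeros are $0.857$ and $4.107$. The errors at these points are $0.186$ and $-0.029$, all to three decimal places. The Kolmogorov error of the Gaussian is therefore $\Phi(-1/\sqrt2)$. ∎
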